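# Predefined-time stability with time-varying coefficients for strongly monotone inverse quasi-variational inequality problems: a Hardy-type gain condition that is exact for large projection parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the predefined-time (PdT) neurodynamic model with two time-varying gains that Xie, Khan, Ahmad and Cai proposed for inverse quasi-variational inequality (IQVI) problems. The operator is assumed $\zeta$-strongly monotone and $L$-Lipschitz, and the projection onto the moving set is assumed $\mu$-Lipschitz in the state, with $\mu<\zeta$. The gains may be any nonnegative locally integrable functions. For projection parameters $\eta$ above an explicit threshold, we prove that the model solves every such problem by time $\mathcal T_p$, from every initial point, if and only if $\mathcal G_p(\zeta-\mu)\mathcal H(\mathcal T_p)\ge\mathcal T_p$. Here $\mathcal G_p$ is the tuning constant of the model, and $\mathcal H$ is the best constant in a Hardy inequality whose weights are the two gains. In this range of $\eta$ we thus obtain the least admissible tuning constant and the exact worst-case settling time, neither of which depends on $L$. For every $\eta>0$, the same condition with two different explicit constants is sufficient and necessary, respectively. The sufficient part contains the theorem of Xie et al. In dimension at least two and for $L\ge2\zeta$, the threshold on $\eta$ is optimal up to a factor depending only on the exponents of the model.

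**Keywords:** predefined-time stability; time-varying coefficients; exact settling time; weighted Hardy inequality; inverse quasi-variational inequality

**Mathematics Subject Classification:** 47J20, 49J40, 93D40, 26D15

## 1. Introduction

Throughout, $\mathbb R^k$ carries its usual inner product and norm, and $\mathcal P_\Omega$ is the metric projection onto a nonempty closed convex set $\Omega$. Let $\Gamma:\mathbb R^k\to\mathbb R^k$, and let $\Phi:\mathbb R^k\to2^{\mathbb R^k}$ have nonempty closed convex values. The inverse quasi-variational inequality (IQVI) problem asks for a point $w^*$ with

$$\Gamma(w^*)\in\Phi(w^*),\qquad \langle w^*,v-\Gamma(w^*)\rangle\ge0\quad\forall v\in\Phi(w^*).\tag{1.1}$$

A constant $\Phi$ gives the inverse variational inequality [1]. For any $\eta>0$, the solutions of (1.1) are the zeros of the residual

$$\Pi(w)=\Gamma(w)-\mathcal P_{\Phi(w)}(\Gamma(w)-\eta w).\tag{1.2}$$

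The flow of $-\Pi$ was introduced for constant $\Phi$ by Zou et al. [2], and Dey and Reich [3] gave conditions for its exponential stability when the set moves. Using the theories of finite-time [4] and fixed-time [5] stability, Tran and Le [6] rescaled this flow so that it reaches $w^*$ within a time independent of the initial point. Time-varying coefficients have been used in related models for variational inequalities and optimization [7–9]. For (1.1), Xie, Khan, Ahmad and Cai [10] proposed the predefined-time (PdT) model

$$\dot w=-\kappa\Big(\phi_1(t)\|\Pi(w)\|^{\beta_1-1}+\phi_2(t)\|\Pi(w)\|^{\beta_2-1}\Big)\Pi(w),\qquad \kappa=\frac{\mathcal G_p}{\mathcal T_p}>0,\tag{1.3}$$

where $0<\beta_1<1<\beta_2$ and the right-hand side is zero when $\Pi(w)=0$.

Their main result [10, Theorem 4.3] is a sufficient condition for convergence by time $\mathcal T_p$. With the constants of Assumption 2.1 below, it requires

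$$\theta:=\sqrt{L^2+\eta^2-2\eta\zeta}+\mu<\zeta,\tag{1.4}$$

which forces $L<\sqrt2\,\zeta$. It divides the time interval into two parts and uses only $\phi_2$ on the first and only $\phi_1$ on the second. More recently, Tran [11] proved PdT stability of a second-order model with constant gains. That result needs monotonicity only at the solution, a generalization we do not pursue, but it retains (1.4) and is again only sufficient. For the scalar comparison equation with constant coefficients, the least upper bound on the settling time was found by Aldana-López et al. [12].

These works do not determine which pairs $(\phi_1,\phi_2)$ actually make (1.3) converge by a given time. We answer this question in terms of a single number $\mathcal H(T)$, the best constant in a weighted Hardy inequality on $[0,T]$.

**Main contributions.** All results hold under Assumption 2.1, for nonnegative locally integrable gains.

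1. Suppose that $\eta\ge6(\zeta-\mu)\big(2+3(L+\mu)/\eta\big)^{\beta_2-1}$. Then (1.3) converges by time $T$ for all problems and all initial points if and only if $\kappa(\zeta-\mu)\mathcal H(T)\ge1$ (Theorem 4.2).
2. For every $\eta>0$ and every individual problem, $\kappa c\,\mathcal H(T)\ge1$ is sufficient and $\kappa(L+\theta)\mathcal H(T)\ge1$ is necessary, where $c>0$ is explicit. Condition (1.4) is not needed, and [10, Theorem 4.3] follows (Remark 4.1).
3. For $k\ge2$ and $L\ge2\zeta$, the restriction on $\eta$ in item 1 is necessary, up to replacing $6$ by a constant depending only on $\beta_1,\beta_2$. If also $\eta\ge\zeta-\mu$, the constant $c$ is optimal up to an absolute factor (Theorem 5.1).

Several tools are borrowed. The link between Riccati equations and Hardy inequalities is classical [13–15], and Lemma 2.1 adapts it to settling times. Lemma 3.2 is an exponentially weighted Zames–Falb inequality [16, 17], which we prove for a moving set. The Lyapunov function of Theorem 3.3 is an available storage in the sense of Willems [18]. Rescaling an exponentially stable flow to obtain fixed-time convergence also appears in [19].

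Section 2 treats the scalar problem and the nominal model. Section 3 constructs the Lyapunov function, and Section 4 proves the main theorem. Section 5 concerns sharpness in $\eta$, Section 6 gives examples, and Section 7 concludes.

## 2. Preliminaries

Fix $k\ge1$ and constants $0\le\mu<\zeta\le L$.

**Assumption 2.1.** *The values of $\Phi$ are nonempty, closed and convex, and for all $v,w,y\in\mathbb R^k$,*

$$\langle\Gamma(w)-\Gamma(v),w-v\rangle\ge\zeta\|w-v\|^2,\qquad\|\Gamma(w)-\Gamma(v)\|\le L\|w-v\|,$$

$$\|\mathcal P_{\Phi(w)}(y)-\mathcal P_{\Phi(v)}(y)\|\le\mu\|w-v\|.\tag{2.1}$$

Let $\mathfrak C$ be the class of all such problems $(\Gamma,\Phi)$. The gains $\phi_1,\phi_2:[0,\infty)\to[0,\infty)$ are locally integrable, and solutions of (1.3) are locally absolutely continuous. We write

$$p=1-\beta_1,\qquad q=\beta_2-1,\qquad\vartheta=\frac q{p+q},\qquad m=\frac1\vartheta,\qquad\delta=p\vartheta=q(1-\vartheta)<1,$$

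$$\gamma=\zeta-\mu,\qquad\Lambda=L+\mu,\qquad C=2+\frac{3\Lambda}\eta,\qquad\gamma_1=\min\Big\{\gamma,\frac\eta4\Big\},\qquad\gamma_2=\min\Big\{\gamma,\frac{\eta}{6C^q}\Big\}.$$

### 2.1. Lyapunov stability conditions

**Definition 2.1.** *The settling time $\mathcal T(w_0)\in[0,\infty]$ is the first time from which the solution with $w(0)=w_0$ stays at $w^*$. The model is PdT stable with time $T$ if $w^*$ is uniformly Lyapunov stable and $\mathcal T(w_0)\le T$ for all $w_0$. It is fixed-time stable if this holds for some finite $T$.*

**Definition 2.2.** *For nonnegative $a,b\in L^1(0,T)$, put*

$$\|Y\|_a=\Big(pq^{m-1}\int_0^Ta|Y|^m\Big)^{1/m},\qquad\|f\|_b=\Big(\int_0^Tb|f|^m\Big)^{1/m},\qquad If(t)=\int_0^tbf.$$

*The Hardy constant of $(a,b)$ is*

$$\mathcal H(a,b;T)=\sup\{\|If\|_a:\ f\ge0,\ \|f\|_b\le1\}.$$

*We abbreviate $\mathcal H(T)=\mathcal H(\phi_1,\phi_2;T)$.*

This constant is finite by Hölder's inequality. The next lemma shows that all solutions of $\dot\rho=-a\rho^{\beta_1}-b\rho^{\beta_2}$ with $\rho(0)>0$ vanish by time $T$ exactly when $\mathcal H(a,b;T)\ge1$.

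**Lemma 2.1.** *Let $a,b\in L^1(0,T)$ be nonnegative, and put $H=\mathcal H(a,b;T)$ and $A=\int_0^Ta$.*

*(1) If a positive absolutely continuous function $\rho$ on $[0,T]$ satisfies $\dot\rho\le-a\rho^{1-p}-b\rho^{1+q}$ a.e., then $H<1$.*

*(2) Let $0<\tau\le T$. Let $\rho$ be continuous on $[0,\tau]$ with $\rho(\tau)=0$, and positive and locally absolutely continuous on $[0,\tau)$. If $\dot\rho\ge-a\rho^{1-p}-b\rho^{1+q}$ a.e., then*

$$H\ge1-\big(pA\,\rho(0)^{-p}\big)^{1/m}.$$

*Proof.* Where $\rho>0$, put $E=\frac d{dt}\rho^p+pa+pb\rho^{p+q}$. Then $E\le0$ in case (1) and $E\ge0$ in case (2). Let $Y\ge0$ be absolutely continuous with $\dot Y=bf$ and $f\ge0$, and put $X=q\rho^qY$. Since $q(m-1)=p$,

$$q^{m-1}\frac d{dt}\big(\rho^pY^m\big)=q^{m-1}Y^mE-pq^{m-1}aY^m+b\big[mX^{m-1}f-(m-1)X^m\big].\tag{2.2}$$

By Young's inequality the bracket is at most $f^m$, with equality when $f=X$.

(1) If $A=0$, then $H=0$. Otherwise take $f\ge0$ with $\|f\|_b\le1$, and let $Y=If$. Integrating (2.2) gives

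$$\|Y\|_a^m+q^{m-1}\rho(T)^pY(T)^m\le1.$$

Since $Y$ is nondecreasing, $\|Y\|_a^m\le pq^{m-1}AY(T)^m$. Hence $H^m\le\big(1+\rho(T)^p/(pA)\big)^{-1}<1$.

(2) Extend $\rho$ by zero to $[0,T]$, and choose

$$Y(t)=\exp\Big(q\int_0^tb\rho^q\Big),\qquad f=X=q\rho^qY.$$

Both functions are bounded, and $Y=1+If$. Integrating (2.2) over $[0,t]$ and letting $t\uparrow\tau$ gives

$$\|Y\|_a^m\ge\|f\|_b^m+q^{m-1}\rho(0)^p.$$

By Minkowski's inequality, $\|Y\|_a\le\|1\|_a+H\|f\|_b\le\|1\|_a+H\|Y\|_a$. Therefore $1-H\le\|1\|_a/\|Y\|_a\le(pA\rho(0)^{-p})^{1/m}$. □

To estimate $\mathcal H$, we use Muckenhoupt's theorem [20]. For $1<m<\infty$, $m'=m/(m-1)$, and measurable weights $U\ge0$, $W>0$ on $(0,\infty)$, it states that

$$\Big\|U(t)\int_0^tF\Big\|_{L^m}\le m^{1/m}(m')^{1/m'}\Big(\sup_{\tau>0}\|U\|_{L^m(\tau,\infty)}\|W^{-1}\|_{L^{m'}(0,\tau)}\Big)\|WF\|_{L^m}.\tag{2.3}$$

**Lemma 2.2.** *(1) $\mathcal H(a,b;T)$ is nondecreasing in $a$ and in $b$. For $\lambda_1,\lambda_2>0$,*

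$$\mathcal H(\lambda_1a,\lambda_2b;T)=\lambda_1^\vartheta\lambda_2^{1-\vartheta}\mathcal H(a,b;T).$$

*(2) We have $\mathcal M(T)\le\mathcal H(T)\le2\mathcal M(T)$, where*

$$\mathcal M(T)=\max_{0\le\tau\le T}\Big(p\int_\tau^T\phi_1\Big)^{\vartheta}\Big(q\int_0^\tau\phi_2\Big)^{1-\vartheta}.$$

*(3) If $\phi_1=\varpi\phi$ and $\phi_2=\varrho\phi$ with constants $\varpi,\varrho>0$, then*

$$\mathcal H(T)=\frac{(p+q)\sin(\pi\vartheta)}{\pi}\,\varpi^\vartheta\varrho^{1-\vartheta}\int_0^T\phi .$$

*Proof.* (1) The scaling and the monotonicity in $a$ follow from the definition. If $b\le\tilde b$, replace $f$ by $\tilde f=bf/\tilde b$, with $\tilde f=0$ where $\tilde b=0$. Then $\tilde b\tilde f=bf$ and $\tilde b\tilde f^m\le bf^m$.

(2) For the lower bound, test with multiples of the indicator function of $[0,\tau]$. For the upper bound, use monotonicity to replace $\phi_2$ by $\phi_2+\varepsilon$. Apply (2.3) with $U^m=pq^{m-1}\phi_1\mathbf 1_{[0,T]}$, $W^m=(\phi_2+\varepsilon)^{1-m}$ and $F=(\phi_2+\varepsilon)f$. Then let $\varepsilon\downarrow0$ and use $m^{1/m}(m')^{1/m'}\le2$.

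(3) Let $\lambda>0$. By separation of variables, all solutions of $\dot\rho=-\lambda\phi(\varpi\rho^{1-p}+\varrho\rho^{1+q})$ with $\rho(0)>0$ vanish by time $T$ if and only if

$$\lambda\int_0^T\phi\ \ge\int_0^\infty\frac{d\rho}{\varpi\rho^{1-p}+\varrho\rho^{1+q}}=\frac{\pi}{(p+q)\sin(\pi\vartheta)\,\varpi^\vartheta\varrho^{1-\vartheta}}.$$

This is the integral evaluated in [12]. By Lemma 2.1, the same property is equivalent to $\lambda\mathcal H(T)\ge1$. Since $\lambda$ is arbitrary, the formula follows. □

### 2.2. A nominal neurodynamic model for IQVI problems

Under Assumption 2.1, set

$$z(w)=\mathcal P_{\Phi(w)}(\Gamma(w)-\eta w),\qquad n(w)=\Gamma(w)-\eta w-z(w)=\Pi(w)-\eta w.$$

The vector $n(w)$ is normal to $\Phi(w)$ at $z(w)$. The map $w\mapsto\Gamma(w)-\eta w$ is $(\theta-\mu)$-Lipschitz. As in [6], it follows from (2.1) that $z$ is $\theta$-Lipschitz. Hence

$$\|\Pi(w)-\Pi(v)\|\le(L+\theta)\|w-v\|,\qquad\langle\Pi(w)-\Pi(v),w-v\rangle\ge(\zeta-\theta)\|w-v\|^2,\tag{2.4}$$

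where $\zeta-\theta$ may be negative. In particular, the nominal model

$$x'(s)=-\Pi(x(s))\tag{2.5}$$

has a unique solution on $\mathbb R$ through each point. Along a solution we write $R(s)=\Pi(x(s))$ and $r(s)=\|R(s)\|$. Both are locally Lipschitz, and $r>0$ everywhere unless $x$ is constant.

Table 1 compares our result with the closest earlier ones.

**Table 1.** Settling-time results for IQVI problems.

| Reference | Order | Gains | Restriction | Condition on the gains |
|---|---|---|---|---|
| [6] | first | constant | $\theta<\min\{\zeta,\eta\}$ | sufficient |
| [10] | first | positive, continuous | $\theta<\min\{\zeta,\eta\}$ | sufficient |
| [11] | second | constant | $\theta<\zeta$, with $\zeta,L$ taken at $w^*$ | sufficient |
| Theorem 4.2(1), (2) | first | nonnegative, $L^1_{\rm loc}$ | $\mu<\zeta$ | necessary and sufficient up to a constant |
| Theorem 4.2(3) | first | nonnegative, $L^1_{\rm loc}$ | $\mu<\zeta$, $\eta\ge6\gamma C^q$ | necessary and sufficient over $\mathfrak C$ |

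## 3. Stability analysis for the nominal model

In this section Assumption 2.1 holds and $\eta>0$ is arbitrary. The residual norm can increase along (2.5), and an exact criterion cannot afford to lose a constant factor to such transients. We therefore build a Lyapunov function whose decay rate is $\gamma$ where it equals $r$, and moves towards $\eta/4$ as it exceeds $r$.

Define

$$\sigma_w(y)=\sup_{v\in\Phi(w)}\langle y,v\rangle,\qquad d_w(y)=\sigma_w(y)-\langle z(w),y\rangle\in[0,\infty].$$

The function $d_w$ is a supremum of linear functions, and $d_w(n(w))=0$.

**Lemma 3.1.** *If $d_v(y)<\infty$, then for every $w$,*

$$d_w(y)\le d_v(y)+\langle z(w)-z(v),n(w)-y\rangle+\mu\|w-v\|\,\|n(w)-y\|.\tag{3.1}$$

*Proof.* The function

$$e_w(y)=\max_{u\in\Phi(w)}\Big\{\langle y,u\rangle-\tfrac12\|u\|^2\Big\}=\tfrac12\|y\|^2-\tfrac12\operatorname{dist}(y,\Phi(w))^2$$

has gradient $\mathcal P_{\Phi(w)}(y)$. By (2.1), $e_w-e_v$ is $\mu\|w-v\|$-Lipschitz. Moreover, $e_w(\lambda y)/\lambda$ increases to $\sigma_w(y)$ as $\lambda\to\infty$. Thus $\sigma_w$ and $\sigma_v$ are finite on the same set, and their difference is $\mu\|w-v\|$-Lipschitz there. That set contains $y$ and $n(w)$, so

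$$\begin{aligned}d_w(y)&=\sigma_w(y)-\sigma_w(n(w))+\langle z(w),n(w)-y\rangle\\&\le\sigma_v(y)-\sigma_v(n(w))+\langle z(w),n(w)-y\rangle+\mu\|w-v\|\,\|n(w)-y\|.\end{aligned}$$

Now use $\sigma_v(n(w))\ge\langle z(v),n(w)\rangle$. □

**Lemma 3.2.** *Along a solution of (2.5), write $z(s)=z(x(s))$ and $n(s)=n(x(s))$, and put*

$$Q(s)=R(s)-e^{-\eta s}R(0),\qquad g=\langle z',Q\rangle+\mu r\|Q\|.$$

*Then $\int_0^\tau e^{\lambda s}g(s)\,ds\ge0$ for all $\tau\ge0$ and $\lambda\in[0,\eta]$.*

*Proof.* Let $\nu(s)=n(s)-Q(s)=e^{-\eta s}R(0)-\eta x(s)$. Then $\nu(0)=n(0)$ and $\nu'=\eta(n-\nu)$. Hence, for $h>0$,

$$\nu(s+h)=e^{-\eta h}\nu(s)+\int_s^{s+h}\eta e^{-\eta(s+h-t)}n(t)\,dt.\tag{3.2}$$

The weights in (3.2) have total mass one. Put $D(s)=d_{x(s)}(\nu(s))\ge0$, so that $D(0)=0$.

Fix $\tau>0$. The functions $x,z,n,\nu$ are Lipschitz on $[0,\tau]$, and $g$ is essentially bounded there. The $O$-terms below are uniform for $0\le s\le t\le s+h\le\tau$.

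Applying (3.1) with $v=x(t)$, $w=x(s+h)$ and $y=n(t)$ gives

$$d_{x(s+h)}(n(t))=O(h^2).$$

Suppose that $D(s)<\infty$, and apply (3.1) with $v=x(s)$, $w=x(s+h)$ and $y=\nu(s)$. Since $n(s+h)-\nu(s)=Q(t)+O(h)$ and $\|x(s+h)-x(s)\|\le\int_s^{s+h}r$, we get

$$d_{x(s+h)}(\nu(s))\le D(s)+\int_s^{s+h}g+O(h^2).$$

Jensen's inequality applied to (3.2) now yields

$$D(s+h)\le e^{-\eta h}\Big(D(s)+\int_s^{s+h}g\Big)+O(h^2)<\infty .$$

Because $\lambda\le\eta$ and $D(s)\ge0$, this implies

$$e^{\lambda(s+h)}D(s+h)\le e^{\lambda s}D(s)+\int_s^{s+h}e^{\lambda t}g(t)\,dt+O(h^2).$$

Sum over the partition of $[0,\tau]$ with mesh $h=\tau/N$, let $N\to\infty$, and use $D(\tau)\ge0$. □

**Theorem 3.3.** *Suppose Assumption 2.1 holds and $\eta>0$. Then (1.1) has a unique solution $w^*$, and there is a function $\mathcal V:\mathbb R^k\to[0,\infty)$ with the following properties.*

*(1) $\|\Pi(w)\|\le\mathcal V(w)\le C\|\Pi(w)\|$ for all $w$.*

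*(2) Along each nonconstant solution of (2.5), $\rho(s)=\mathcal V(x(s))$ is locally Lipschitz and satisfies a.e.*

$$\rho'\le-\rho\,\psi(r/\rho),\qquad\text{where }\ \psi(\xi)=\gamma\xi^2+\frac\eta4(1-\xi^2).\tag{3.3}$$

*Moreover, for $s\ge0$,*

$$r(s)\le Ce^{-\gamma_1s}r(0),\qquad\|x(s)-w^*\|\le\frac C{\gamma_1}e^{-\gamma_1s}r(0).\tag{3.4}$$

*Proof.* Let $x(0)=w$, $R_0=R(0)$ and $r_0=r(0)$. Taking difference quotients in Assumption 2.1 shows that, a.e.,

$$\langle(\Gamma\circ x)',R\rangle\le-\zeta r^2,\qquad\|(\Gamma\circ x)'\|\le Lr.$$

Since $z=\Gamma\circ x-R$ and $\|Q\|\le r+e^{-\eta s}r_0$,

$$g\le-\langle R',R\rangle-\gamma r^2+e^{-\eta s}\big(\langle R',R_0\rangle+\Lambda rr_0\big).\tag{3.5}$$

For $0\le\lambda<\eta$, define

$$S_\lambda(\tau;w)=e^{\lambda\tau}r(\tau)^2-(\lambda-2\gamma)\int_0^\tau e^{\lambda s}r^2\,ds=r_0^2+2\int_0^\tau e^{\lambda s}\big(\langle R',R\rangle+\gamma r^2\big)\,ds.$$

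Put $\alpha=\eta-\lambda$ and $\bar r(\tau)=\max_{[0,\tau]}r$. Integration by parts gives

$$\int_0^\tau e^{-\alpha s}\langle R',R_0\rangle\,ds=e^{-\alpha\tau}\langle R(\tau),R_0\rangle-r_0^2+\alpha\int_0^\tau e^{-\alpha s}\langle R,R_0\rangle\,ds\le r_0\bar r(\tau)-r_0^2.$$

Combining this with (3.5) and Lemma 3.2, we obtain

$$S_\lambda(\tau;w)\le2\Big(1+\frac{\Lambda}{\eta-\lambda}\Big)r_0\,\bar r(\tau).\tag{3.6}$$

First take $\lambda=0$. Since $r(\tau)^2\le S_0(\tau;w)$ and $\bar r$ is nondecreasing, (3.6) gives $\bar r(\tau)\le2(1+\Lambda/\eta)r_0$. From now on take $\lambda=\eta/2$. Then

$$S_\lambda(\tau;w)\le4\Big(1+\frac{2\Lambda}\eta\Big)\Big(1+\frac\Lambda\eta\Big)r_0^2\le C^2r_0^2.$$

Define

$$\mathcal V(w)=\Big(\sup_{\tau\ge0}S_\lambda(\tau;w)\Big)^{1/2}.$$

Since $S_\lambda(0;w)=r_0^2$, property (1) holds.

The flow property of (2.5) gives, for $s\ge0$,

$$J(s):=e^{\lambda s}\rho(s)^2-(\lambda-2\gamma)\int_0^se^{\lambda t}r(t)^2\,dt=\sup_{\tau\ge s}S_\lambda(\tau;w).$$

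Consequently,

$$0\le J(s)-J(s+h)\le\max_{s\le\tau\le s+h}S_\lambda(\tau;w)-S_\lambda(s+h;w).$$

As $S_\lambda(\cdot\,;w)$ is locally Lipschitz, $J$ is nonincreasing and locally Lipschitz. On a nonconstant solution $\rho\ge r>0$, so $\rho$ is locally Lipschitz as well. The inequality $J'\le0$ reads $2\rho\rho'\le-2\gamma r^2-\lambda(\rho^2-r^2)$, which is (3.3).

Since $\psi\ge\gamma_1$ on $[0,1]$, the first estimate in (3.4) follows. Thus $x'$ is integrable on $[0,\infty)$, and $x(s)$ converges to a zero of $\Pi$. If $v$ and $w$ are both zeros, then $z=\Gamma$ and $n=-\eta\,\mathrm{id}$ at these points. Inequality (3.1) with $y=n(v)$ gives $0\le-\eta\gamma\|w-v\|^2$, so the zero is unique. Finally, $\|x(s)-w^*\|\le\int_s^\infty r$ gives the second estimate in (3.4). □

## 4. PdT stability analysis

### 4.1. The PdT model for IQVI problems

We first show that (1.3) follows the orbits of the nominal model.

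**Proposition 4.1.** *Under Assumption 2.1, model (1.3) has a unique solution on $[0,\infty)$ for each $w_0$, and $w^*$ is uniformly Lyapunov stable. If $w_0\ne w^*$ and $x$ solves (2.5) with $x(0)=w_0$, then $w(t)=x(s(t))\ne w^*$ for $t<\mathcal T(w_0)$, where*

$$\dot s=\kappa\big(\phi_1(t)r(s)^{-p}+\phi_2(t)r(s)^q\big),\qquad s(0)=0.\tag{4.1}$$

*Proof.* Let $w_0\neq w^*$. Since $r$ is positive and locally Lipschitz, (4.1) has a unique maximal solution on some interval $[0,t_*)$, and this solution is nondecreasing. The function $w=x\circ s$ solves (1.3) there. If $t_*<\infty$, then $s(t)\to\infty$ and $w(t)\to w^*$ as $t\uparrow t_*$, and we continue $w$ by the constant $w^*$. By (3.4), $\|\dot w\|$ is bounded by a multiple of $\phi_1+\phi_2$, so the continuation is locally absolutely continuous. The same construction works from any initial time.

Away from $w^*$, the right-hand side of (1.3) is locally Lipschitz in $w$, with a constant that is locally integrable in $t$. So solutions are unique until they reach $w^*$. Suppose that a solution satisfies $w(t_1)=w^*$ and $w\ne w^*$ on $(t_1,t_2]$. For $t\in(t_1,t_2)$, the point $w(t_2)$ lies on the forward nominal orbit of $w(t)$. Hence $\|\Pi(w(t_2))\|\le C\|\Pi(w(t))\|\to0$ as $t\downarrow t_1$, a contradiction. This proves uniqueness and $t_*=\mathcal T(w_0)$.

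Finally, (2.4) and (3.4) give $\|w(t)-w^*\|\le C(L+\theta)\gamma_1^{-1}\|w(t_0)-w^*\|$ whenever $t\ge t_0$. □

### 4.2. PdT convergence

The following is our main result.

**Theorem 4.2.** *Let $0\le\mu<\zeta\le L$ and $\eta,\kappa,T>0$, and let $\phi_1,\phi_2$ be nonnegative and locally integrable. Put*

$$c=\max\big\{\gamma_1^{\vartheta}\gamma_2^{1-\vartheta},\ \zeta-\theta\big\}\in(0,\gamma].$$

*(1) If $\kappa c\,\mathcal H(T)\ge1$, then (1.3) is PdT stable with time $T$ for every problem in $\mathfrak C$.*

*(2) If (1.3) is PdT stable with time $T$ for some problem in $\mathfrak C$, then $\kappa\ell\,\mathcal H(T)\ge1$ for every Lipschitz constant $\ell$ of its residual. One may always take $\ell=L+\theta$.*

*(3) Suppose that*

$$\eta\ge6(\zeta-\mu)\Big(2+\frac{3(L+\mu)}\eta\Big)^{\beta_2-1}.\tag{4.2}$$

*Then (1.3) is PdT stable with time $T$ for every problem in $\mathfrak C$ if and only if*

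$$\kappa(\zeta-\mu)\,\mathcal H(T)\ge1.\tag{4.3}$$

*Proof.* (1) We first show that

$$\xi^{-p}\psi(\xi)\ge\gamma_1,\qquad\xi^q\psi(\xi)\ge\gamma_2\qquad\text{for }C^{-1}\le\xi\le1.\tag{4.4}$$

The first inequality follows from $\psi\ge\gamma_1$ and $\xi\le1$. For the second, note that

$$\frac d{d\xi}\big(\xi^q\psi(\xi)\big)=\xi^{q-1}\Big(\frac{q\eta}4-(q+2)\Big(\frac\eta4-\gamma\Big)\xi^2\Big).$$

This is positive for small $\xi>0$ and changes sign at most once. The minimum of $\xi^q\psi$ on $[C^{-1},1]$ is therefore attained at an endpoint. The value at $1$ is $\gamma$. Since $C\ge2$, the value at $C^{-1}$ is at least $3\eta/(16C^q)\ge\eta/(6C^q)$. This proves (4.4).

Suppose that $\mathcal T(w_0)>T$ for some $w_0$. By Proposition 4.1 and Theorem 3.3, $V(t)=\mathcal V(w(t))$ is positive and absolutely continuous on $[0,T]$, and $\xi(t)=\|\Pi(w(t))\|/V(t)$ lies in $[C^{-1},1]$. Integrate (3.3), whose right-hand side is continuous, and substitute $s=s(t)$. With (4.1) and (4.4), this gives a.e.

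$$\begin{aligned}\dot V&\le-\kappa\psi(\xi)\big(\phi_1\xi^{-p}V^{1-p}+\phi_2\xi^qV^{1+q}\big)\\&\le-\kappa\gamma_1\phi_1V^{1-p}-\kappa\gamma_2\phi_2V^{1+q}.\end{aligned}\tag{4.5}$$

Lemmas 2.1(1) and 2.2(1) yield $\kappa\gamma_1^\vartheta\gamma_2^{1-\vartheta}\mathcal H(T)<1$.

If $\theta<\zeta$, then (2.4) gives $r'\le-(\zeta-\theta)r$ along (2.5). The final bound in (4.5) then holds for $\|\Pi(w(t))\|$ in place of $V$, with both $\gamma_i$ replaced by $\zeta-\theta$. Hence $\kappa(\zeta-\theta)\mathcal H(T)<1$, which is also trivially true when $\theta\ge\zeta$. Thus $\kappa c\,\mathcal H(T)<1$, contrary to the hypothesis.

(2) Let $w_0\ne w^*$ and $\rho(t)=\|\Pi(w(t))\|$. This function is positive before $\mathcal T(w_0)\le T$ and vanishes at that time. It satisfies a.e.

$$\dot\rho\ge-\ell\|\dot w\|=-\kappa\ell\big(\phi_1\rho^{1-p}+\phi_2\rho^{1+q}\big).$$

By Lemma 2.1(2),

$$\kappa\ell\,\mathcal H(T)\ge1-\Big(p\kappa\ell\,\|\Pi(w_0)\|^{-p}\int_0^T\phi_1\Big)^{1/m}.$$

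By (3.4) with $s=0$, $\|\Pi(w_0)\|\to\infty$ as $\|w_0\|\to\infty$. The claim follows.

(3) Condition (4.2) gives $\gamma_1=\gamma_2=\gamma$, so $c=\gamma$, and (4.3) is sufficient by (1). For necessity, consider

$$\Gamma(w)=\zeta w,\qquad\Phi(w)=\{\mu w\}.\tag{4.6}$$

This problem belongs to $\mathfrak C$ and has $\Pi(w)=\gamma w$ for every $\eta$. Apply (2) with $\ell=\gamma$. □

**Corollary 4.1.** *Suppose (4.2) holds. The least $\mathcal G_p$ for which (1.3) is PdT stable with time $\mathcal T_p$ throughout $\mathfrak C$ is*

$$\mathcal G_p^{\min}=\frac{\mathcal T_p}{(\zeta-\mu)\mathcal H(\mathcal T_p)},$$

*and no $\mathcal G_p$ works if $\mathcal H(\mathcal T_p)=0$. For fixed $\kappa$, the worst-case settling time is*

$$\mathcal T^*:=\sup_{(\Gamma,\Phi)\in\mathfrak C}\ \sup_{w_0}\mathcal T(w_0)=\inf\{T>0:\ \kappa(\zeta-\mu)\mathcal H(T)\ge1\},$$

*where $\inf\emptyset=\infty$. The outer supremum is attained by (4.6). No other choice of $\eta>0$ lowers either quantity.*

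*Proof.* Both formulas follow from Theorem 4.2(3). Its necessity part uses only problem (4.6), whose residual does not depend on $\eta$. □

**Corollary 4.2.** *Fix any problem in $\mathfrak C$ and any $\eta>0$. Then (1.3) is fixed-time stable for every $\kappa>0$ if and only if $\sup_{T>0}\mathcal M(T)=\infty$.*

*Proof.* If $\mathcal M$ is unbounded, then for each $\kappa$ some $T$ satisfies $\kappa c\,\mathcal H(T)\ge\kappa c\,\mathcal M(T)\ge1$. Otherwise, for small $\kappa$, we have $\kappa(L+\theta)\mathcal H(T)\le2\kappa(L+\theta)\mathcal M(T)<1$ for all $T$. Apply parts (1) and (2) of Theorem 4.2. □

**Remark 4.1.** Theorem 4.2(1) contains [10, Theorem 4.3]. In our notation, that theorem assumes $\gamma_0:=\zeta-\theta>0$, and its relation (4.5) says that some $\tau\in(0,\mathcal T_p)$ satisfies

$$\kappa q\int_0^\tau\phi_2=2^{-q/2}\gamma_0^{-1-q},\qquad\kappa p\int_\tau^{\mathcal T_p}\phi_1=2^{p/2}(L+\theta)^p\gamma_0^{-1}.$$

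By Lemma 2.2(2),

$$\kappa c\,\mathcal H(\mathcal T_p)\ge\kappa\gamma_0\mathcal M(\mathcal T_p)\ge\Big(\frac{L+\theta}{\zeta-\theta}\Big)^{\delta}\ge1.$$

**Remark 4.2.** Condition (4.2) restricts only the design parameter $\eta$, and it can be met for every class $\mathfrak C$. Indeed, since $C\le5\max\{1,\Lambda/\eta\}$ and $\gamma\le\Lambda$, it holds whenever

$$\eta\ge6\cdot5^{\beta_2-1}(\zeta-\mu)^{1/\beta_2}(L+\mu)^{1-1/\beta_2}.$$

## 5. Sharpness analysis

We now show that (4.2) cannot be dropped. Fix $\eta$. Call $\tilde c>0$ *admissible* if, for all gains and all $\kappa,T>0$, the inequality $\kappa\tilde c\,\mathcal H(T)\ge1$ implies PdT stability with time $T$ throughout $\mathfrak C$. Let $c^*$ be the supremum of the admissible constants. Theorem 4.2 and problem (4.6) give $c\le c^*\le\gamma$.

**Theorem 5.1.** *Let $k\ge2$, $0\le\mu<\zeta$ and $L\ge2\zeta$. If $\eta\ge\gamma$, then*

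$$\frac{\bar c}6\le c\le c^*\le15\,\bar c,\qquad\text{where }\ \bar c=\gamma\min\Big\{1,\frac{\eta}{\gamma C^q}\Big\}^{1-\vartheta}.\tag{5.1}$$

*For any $\eta>0$, if $\gamma$ is admissible, then $\eta\ge15^{-(p+q)/p}\,\gamma C^q$.*

*Proof.* Let $\eta\ge\gamma$. Then $\gamma_1\ge\gamma/6$ and $\gamma_2\ge\frac16\min\{\gamma,\eta C^{-q}\}$, which gives the lower bound. Since $c^*\le\gamma$, the upper bound reduces to

$$c^*\le15\,\gamma^\vartheta\eta^{1-\vartheta}C^{-\delta}.\tag{5.2}$$

Put $\omega=\sqrt{L^2-\zeta^2}$. From $L\ge2\zeta$ we get $\Lambda\le\frac32L\le\sqrt3\,\omega$, and hence $C\le\frac{15}2\max\{1,\omega/\eta\}$.

**Case 1:** $\eta\ge\omega$. Then $C^\delta\le15/2$, and (5.2) follows from $c^*\le\gamma\le\gamma^\vartheta\eta^{1-\vartheta}$.

**Case 2:** $\eta<\omega$. With $\mathbf e_1,\mathbf e_2$ the first two coordinate vectors, take

$$\Gamma(w)=\zeta w+\omega(w_2\mathbf e_1-w_1\mathbf e_2)+\frac\omega\eta\mathbf e_1,\qquad\Phi(w)=\{v:\ v_1\le\mu w_1\}.$$

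This problem lies in $\mathfrak C$, and its residual has components

$$\Pi_1(w)=\max\Big\{\eta w_1,\ \gamma w_1+\omega w_2+\frac\omega\eta\Big\},\qquad\Pi_j(w)=\eta w_j\quad(j\ge2).$$

For $s\ge0$, let

$$y(s)=\omega\int_0^se^{-\gamma(s-t)-\eta t}\,dt\ \ge\ \frac\omega\eta e^{-\gamma s}(1-e^{-\eta s}).$$

Define $x_1(s)=0$ for $s\le0$ and $x_1(s)=-\int_0^sy$ for $s\ge0$. Put $x_2(s)=-e^{-\eta s}/\eta$, and $x_j=0$ for $j\ge3$.

For $s\le0$, the second entry of the maximum is nonpositive, so $\Pi_1(x(s))=0$. For $s\ge0$, that entry vanishes at $0$ and has derivative $-\gamma y+\omega e^{-\eta s}=y'$, so it equals $y\ge0\ge\eta x_1$. Thus $x$ solves (2.5), with $r(s)=e^{-\eta s}$ for $s\le0$ and $r\ge y$ for $s\ge0$. Using $(1-e^{-\eta s})^p\ge1-e^{-\eta s}$, we obtain

$$q\int_{-\infty}^0r^{-q}=\frac1\eta,\qquad p\int_0^\infty r^p\ge\Big(\frac\omega\eta\Big)^p\frac{\eta}{\gamma(p\gamma+\eta)}\ge\frac1{2\gamma}\Big(\frac\omega\eta\Big)^p.\tag{5.3}$$

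For $N>0$, choose $\kappa=1$ and

$$\phi_1(t)=r(t-N)^p\,\mathbf 1_{\{t\ge N\}},\qquad\phi_2(t)=r(t-N)^{-q}\,\mathbf 1_{\{t<N\}}.$$

Then $w(t)=x(t-N)$ solves (1.3) and never reaches $w^*$. By Lemma 2.2(2), every admissible $\tilde c$ satisfies

$$1>\tilde c\,\mathcal H(2N)\ge\tilde c\Big(p\int_0^Nr^p\Big)^\vartheta\Big(q\int_{-N}^0r^{-q}\Big)^{1-\vartheta}.$$

Letting $N\to\infty$ and using (5.3) gives $c^*\le2\gamma^\vartheta\eta^{1-\vartheta}(\eta/\omega)^\delta$. Since $\eta/\omega\le15/(2C)$ and $\delta<1$, this proves (5.2).

Finally, let $\eta>0$ be arbitrary and suppose that $\gamma$ is admissible. The problem $\Gamma(w)=\zeta w$, $\Phi\equiv\mathbb R^k$ has $\Pi(w)=\eta w$, so Theorem 4.2(2) gives $\gamma\le c^*\le\eta$. Then (5.1) applies and yields $1\le15\big(\eta/(\gamma C^q)\big)^{1-\vartheta}$, which is the last assertion. □

## 6. Examples

**Example 6.1.** Assume (4.2), and take $\beta_1=\frac12$, $\beta_2=\frac32$, $\phi_1(t)=e^{-\alpha t}$ and $\phi_2(t)=e^{\alpha t}$ with $\alpha>0$. By Corollary 4.1, it suffices to study problem (4.6). There, until the settling time, $v=e^{\alpha t}\|\Pi(w)\|^{1/2}$ satisfies

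$$\dot v=\alpha v-\tfrac12\kappa\gamma(1+v^2).$$

If $\kappa\gamma\le\alpha$, this equation has a positive equilibrium, so $\mathcal T^*=\infty$. If $\kappa\gamma>\alpha$, separation of variables gives the exact worst-case settling time over $\mathfrak C$:

$$\mathcal T^*=\frac{2\arccos\big(-\alpha/(\kappa\gamma)\big)}{\sqrt{\kappa^2\gamma^2-\alpha^2}}.$$

Now replace $\phi_2$ by $e^{\alpha't}$ with $\alpha'>\alpha$. Then $\mathcal M$ is unbounded, and Corollary 4.2 gives fixed-time stability for all $\kappa,\eta>0$. For small $\kappa$, the hypothesis on $\int_0^\infty\phi_1$ in [10, Theorem 4.3] fails.

**Example 6.2.** The test problem in $\mathbb R^5$ from [10, Section 6] has $\zeta=4-\sqrt3$, $L=4+\sqrt3$ and $\mu=0.1$. Its parameters are

$$\beta_1=\tfrac12,\qquad\beta_2=2,\qquad\kappa=\tfrac12,\qquad\phi_1(t)=100(1+t),\qquad\phi_2(t)=100(1+0.1\cos t).$$

Since $L>\sqrt2\,\zeta$, condition (1.4) fails for every $\eta$, so the settling-time theorems of [6, 10, 11] do not apply.

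On $[0,0.04]$ we have $100\le\phi_1\le104$ and $109.99\le\phi_2\le110$. Parts (1) and (3) of Lemma 2.2 give

$$42.6\,T\le\mathcal H(T)\le43.9\,T\qquad(0<T\le0.04).$$

For the value $\eta=10$ used in [10], we have $c>1.27$, so every trajectory reaches $w^*$ by time $0.037$. For $\eta\ge33$, condition (4.2) holds, and the worst-case settling time over the class with these constants satisfies $0.021<\mathcal T^*<0.022$.

## 7. Conclusions

For strongly monotone Lipschitz IQVI problems with $\mu<\zeta$, PdT stability of (1.3) is governed by the Hardy constant of the two gains. Under (4.2), condition (4.3) is necessary and sufficient over the whole class, and it yields the least tuning constant and the exact worst-case settling time. For smaller $\eta$ we obtain a two-sided criterion. Its sufficient constant is optimal up to an absolute factor when $k\ge2$, $L\ge2\zeta$ and $\eta\ge\zeta-\mu$.

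The exact value of $c^*$ for general small $\eta$ remains open. Our results concern the undisturbed continuous-time model and do not cover its discretizations.
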